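\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\lT}{\underline{T}}
\newcommand{\uT}{\overline{T}}
\newcommand{\one}{\mathbf{1}}

\title{Lemons as a Price Cap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monopolist sells certificates to a privately informed sender, and a receiver accepts a fixed set of them for as long as doing so is rational. This is the refined equilibrium that Chopra (2024) studies with two sender types. I ask which divisions of surplus it permits with a continuum of types, when certificates are likelihood functions, menus are finite and off-path beliefs are unrestricted. If the certifier offers one test at one fee, I find the closure of the set of certifier, sender and receiver payoffs in closed form. Two certificates suffice to approach any point of it. One of them is easier for lemons to obtain than for good types, which caps the fee and lets the sender keep almost the entire Bayesian persuasion surplus. If the certifier can screen, the closures of the certifier--sender and certifier--receiver payoff sets are unchanged. Given the other two payoffs, the receiver's best payoff at most doubles, and the factor two is sharp. The main tool is a potential function whose gradient lists the receiver's obedience constraints.
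\end{abstract}

\section*{Introduction}

Consider a sender who wants a receiver's approval, worth one unit to him, and who can buy evidence only from a monopolist. What the evidence is worth depends on which results the receiver honors. Chopra (2024) models this convention as an \emph{acceptance set} of likelihood ratios. Under the consistent evaluation refinement of that paper, the certifier maximizes revenue among the menus that keep it rational to honor the set. With two abilities the monopolist is strong. In the informative equilibria with trade it earns at least the prior probability of high ability, and no acceptance set gives the sender more than $1/4$.

This paper asks how far an acceptance set can restrain the monopolist when there are more types. An example shows that something new happens. The sender is a star, mediocre or a dud, with probabilities $0.1$, $0.8$ and $0.1$. Accepting him is worth $80$, $-1$ or $-100$ to the receiver. She honors one certificate, which these types obtain with probabilities $0.1$, $1$ and $0$. If stars and mediocre senders both apply, she is just willing to accept it. The certifier would like to charge $1$, but any fee above $0.1$ drives out the stars and makes the certificate worthless. A menu does not help, since mediocre senders always buy at least as much of the certificate as stars do. The certifier earns $0.09$ and the sender $0.72$. Adverse selection among the certifier's own customers acts as a price cap.

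I determine the reach of this force with a continuum of types. Theorem 1 gives the closure of the set of payoff triples when the certifier offers a single test and fee. Every point is approached with two certificates. A \emph{merit certificate} informs the receiver and leaves the certifier facing an equal-revenue demand curve. A \emph{lemon certificate} is worth nothing to the receiver and can be held to any fee. Theorem 2 allows screening. All these payoffs survive, and all but one of the inequalities describing them continue to hold. The remaining inequality can fail, by a factor of at most two in the receiver's payoff. Theorem 3 shows that this factor cannot be improved.

In both regimes the sender can approach the payoff he would have with free tests and full commitment, while the certifier earns almost nothing. The receiver has no such option: her payoff is bounded by an explicit function of the certifier's revenue, which vanishes with that revenue.

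The difficulty lies in the upper bounds. Each issued certificate has its own obedience constraint, and a change of fee may violate many of them at once. Proposition 1 repairs all violations together by maximizing the sender's surplus, weighted by his value to the receiver.

The paper proceeds as follows: 1) sections 1--3 give the model, the equilibrium conditions and the refinement, 2) section 4 characterizes payoffs, 3) section 5 identifies conditions that remove the price cap, and 4) section 6 discusses related work. The longer proofs are in the appendix.

\section{Model}

\subsection{Timing}

The certifier posts a menu of experiments and fees. The sender, knowing his type, privately buys one item or none. The receiver sees the resulting certificate, if there is one, and accepts or rejects.

\subsection{Sender and Receiver}

The type $\theta$ is uniform on $[0,1]$ and is the sender's rank, with $0$ the best. The sender gets $1$ from acceptance and $0$ from rejection, less any fee. The receiver gets $v(\theta)$ from accepting and $0$ from rejecting. The function $v$ is bounded and nonincreasing. For some $\mu\in(0,1)$ it is positive on $[0,\mu)$, the \emph{high} types, and negative on $(\mu,1]$, the \emph{low} types. The receiver is pessimistic: $\int v<0$. Integrals without limits are over $\theta\in[0,1]$, and $|\cdot|$ is Lebesgue measure.

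Let $V(m)=\int_0^m v$. For $m\in[0,\mu]$, let $M(m)$ be the unique point of $[\mu,1)$ with $V(M(m))=V(m)$. The types in $(m,M(m)]$ have total value zero, and $M$ is continuous and decreasing. The number $K=M(0)$ is the sender's payoff in the problem of Kamenica and Gentzkow (2011).

The case $v\in\{1,-k\}$ has the two abilities of Chopra (2024), together with a payoff-irrelevant trait that the sender knows and tests can respond to.

\subsection{Information}

With two types a signal is identified with its likelihood ratio. The counterpart here is its likelihood function. A \textbf{certificate} is a bounded, measurable, nonzero function $e:[0,1]\to\mathbb R_+$, taken up to scale and null sets. I fix one representative of each.

An \textbf{experiment} is a family of weights $x_e\ge0$, finitely many of them positive, such that $q=\sum_e x_e e\le1$. It gives type $\theta$ the certificate $e$ with probability $x_ee(\theta)$, and otherwise no certificate.

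\subsection{Strategies}

The receiver's strategy is an \textbf{acceptance set} $E$ of certificates. The certifier withholds results outside $E$, so experiments put weight only on $E$. A \textbf{menu} is a finite list of experiments $x^i$ and fees $\rho^i\in[0,1]$, $i=1,\dots,I$. Item $0$, with zero weights and zero fee, is always available. A \textbf{selection} gives the probability $\gamma_i(\theta)$ that type $\theta$ takes item $i$. It must be measurable and concentrated on the items that maximize $q^i(\theta)-\rho^i$. An \textbf{offer} is a menu together with a selection.

\section{Equilibrium}

The receiver's gain from accepting certificate $e$ under an offer is
\[
O_e=\sum_i x^i_e\int v\,e\,\gamma_i .
\]
The offer is \textbf{obedient} if $O_e\ge0$ for every $e\in E$. Write $a=\sum_i\gamma_iq^i$ for the acceptance probability and $\rho=\sum_i\gamma_i\rho^i$ for the expected fee. The payoffs of the certifier, the sender and the receiver are
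\[
R=\int\rho,\qquad S=\int(a-\rho),\qquad W=\int va=\sum_eO_e .
\]
The volume of trade is $T=R+S=\int a$. Since $v$ is nonincreasing, every obedient offer satisfies
\begin{equation}\label{feas}
0\le W\le V(T),\qquad\text{and hence}\qquad T\le K .
\end{equation}
Rejecting an uncertified sender is rational, because $\int v(1-a)=\int v-W<0$.

\section{Refinement}

Consistent evaluation requires the receiver to keep her acceptance set after any deviation under which it remains rational. After other deviations her beliefs off the path are unrestricted, and she may reject everything. Lemma 3 of Chopra (2024) reduces this requirement to revenue maximization, and I take the reduced form as the definition.

An \textbf{equilibrium with screening} is a set $E$ and an obedient offer that maximizes $R$ among all obedient offers. An \textbf{equilibrium without screening} is defined in the same way, with all menus restricted to $I=1$. The single experiment may still issue several certificates. This second regime is the one in section 4.4 of Chopra (2024).

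\section{Equilibrium Outcomes}

\subsection{Two Certificates}

For $R\ge0$ let $b_R(\theta)=\min\{1,R/\theta\}$. A \textbf{merit certificate} is a function $b_R\one_{[0,m]}$ with $R>0$ and $0<m\le\mu$. Only high types obtain it, and the largest revenue that a posted fee raises from it is $\min\{R,m\}$.

For $m'\in[0,\mu)$, $p\in(0,1)$ and $0<\epsilon<\min\{1-p,\mu-m'\}$, the \textbf{lemon certificate} is
\[
\lambda=p\,\one_{(m',m'+\epsilon]}+(1-\epsilon)\one_{(m'+\epsilon,\mu]}+\one_{(\mu,M_\epsilon]},
\]
where $M_\epsilon\in(\mu,M(m'))$ is chosen so that $\int v\lambda=0$. As $\epsilon\to0$, $M_\epsilon\to M(m')$, uniformly in $p$. Let $Z=(m',M_\epsilon]$. Nearly all types in $Z$ value $\lambda$ at close to $1$. Its credibility, however, needs the small group that values it at $p$.

\begin{lem}\label{cap}
Suppose $\lambda\in E$ and every other certificate in $E$ vanishes on $Z$. Under any obedient offer, almost every type in $Z$ pays at most $p$.
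\end{lem}

\begin{proof}
Types in $Z$ care only about an item's fee and its weight on $\lambda$. Consider the items that each of the three groups in $Z$ takes with positive probability, including item $0$. By incentive compatibility, a group with a higher value of $\lambda$ takes weakly higher weights.

Let $\underline x\le1$ be the least weight taken by the low types in $Z$, and let $x(\theta)$ be the expected weight taken by $\theta$. Then
\[
0\le O_\lambda=\int_Z v\lambda\,x=\int_Zv\lambda\,(x-\underline x).
\]
The last integrand is nonpositive, since high types take at most $\underline x$ and low types at least $\underline x$. So every item taken has weight $\underline x$, and these items must therefore have the same fee. The first group pays it, so it is at most $p\underline x\le p$.
\end{proof}

\subsection{Payoffs Without Screening}

For $R\ge0$ and $m\in[0,\mu]$ define
\[
W_R(m)=\int_0^m v\,b_R,\qquad \lT_R(m)=\int_0^m b_R,\qquad \uT_R(m)=\lT_R(m)+M(m)-m .
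\]
Let $\mathcal P$ be the set of triples $(R,S,W)$ with $R,S\ge0$ such that, for some $m\in[0,\mu]$,
\begin{equation}\label{P}
W=W_R(m)\qquad\text{and}\qquad \lT_R(m)\le R+S\le\uT_R(m).
\end{equation}
The three functions are continuous in $(R,m)$ and $\uT_R(m)\le K$, so $\mathcal P$ is compact.

\begin{thm}
The closure of the set of equilibrium payoffs without screening is $\mathcal P$. Every point of $\mathcal P$ is a limit of payoffs of equilibria whose acceptance sets have two certificates.
\end{thm}

\begin{proof}
See appendix.
\end{proof}

Given the certifier's revenue, the receiver's payoff fixes a cutoff $m$. The merit certificate for the top $m$ types delivers that payoff with the least possible trade, $\lT_R(m)$. Further trade comes from adding a lemon certificate for a block of types with total value zero. The largest block available is $(m,M(m)]$, which gives $\uT_R(m)$. No other acceptance set improves on this division of the population, however many certificates it has and however they overlap.

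\subsection{Payoffs With Screening}

For $R,S\ge0$ with $R+S\le K$, let $\overline W(R,S)=\max\{W:(R,S,W)\in\mathcal P\}$. This is well defined, since $m=0$ shows that $(R,S,0)\in\mathcal P$.

\begin{thm}
With screening, the following hold.
\begin{enumerate}
\item[(i)] Every point of $\mathcal P$ is a limit of payoffs of equilibria whose acceptance sets have two certificates.
\item[(ii)] In every equilibrium there is $m\in[0,\mu]$ with $W=W_R(m)$ and $\lT_R(m)\le R+S\le K$.
\item[(iii)] In every equilibrium $W\le2\,\overline W(R,S)$.
\end{enumerate}
\end{thm}

\begin{proof}
See appendix.
\end{proof}

\begin{cor}
With or without screening, the closures of the sets of equilibrium pairs $(R,S)$ and $(R,W)$ are, respectively,
\[
\{R,S\ge0,\ R+S\le K\}\qquad\text{and}\qquad
\Big\{0\le R\le K,\ \ 0\le W\le\int_0^{\max\{\mu,R\}}v\,b_R\Big\}.
\]
\end{cor}

\begin{proof}
See appendix.
\end{proof}

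The sender's payoff therefore has supremum $K$. When $v\in\{1,-k\}$, this is $\mu(1+1/k)$. Without the irrelevant trait, the proof of Theorem 2 in Chopra (2024) bounds his payoff by $\mu(1-\mu)$. For the receiver, a revenue $R\le\mu$ supports a payoff of at most $R+R\log(\mu/R)$ in this case.

Screening can relax only the last inequality in \eqref{P}. The next result shows that it does.

\begin{thm}
For every $\delta>0$ there are a two-valued $v$ and an equilibrium with screening in which $W>(2-\delta)\,\overline W(R,S)$.
\end{thm}

\begin{proof}
See appendix.
\end{proof}

In the example, high types pay for an extra certificate that low types decline. The fee difference informs the receiver by sorting. The same revenue also stops the certifier from raising the fee on a group that passes for sure. A single fee cannot do both jobs.

\subsection{A Potential for Obedience}

Multiply the weight of certificate $e$ in every item by $y_e$, and let $U(\theta)$ be the sender's resulting indirect utility. Absent ties, the envelope theorem gives
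\[
y_e\,\frac{\partial}{\partial y_e}\int vU=O_e .
\]
Thus a maximizer of $\int vU$ over $y$ satisfies all the obedience constraints at once, whatever the fees. Each maximizer is a deviation open to the certifier, so it cannot have many buyers at a high fee. This limits how fast the maximum falls as fees rise to $1$, where it is zero.

Call a function $w$ \textbf{admissible} if it is bounded and nonincreasing and $w\le\eta v$ for some $\eta>0$.

\begin{prop}\label{pot}
Fix $E$, experiments $x^1,\dots,x^I$ and numbers $r^1,\dots,r^I\in[0,1]$. Suppose no obedient offer with $I$ items earns more than $R$. Then for every admissible $w$ and every $c\in[0,1]$,
\[
\int w\,\max_{1\le i\le I}\big(q^i-c-(1-c)r^i\big)^+\ \le\ \int w^+\,(b_R-c)^+ .
\]
\end{prop}

\begin{proof}
See appendix.
\end{proof}

\section{When the Cap Fails}

The lemon certificate leaves the receiver indifferent and favors low types. The construction also has her reject some favorable evidence off the path. Each feature matters. Call a certificate \emph{conclusive} if it vanishes on the low types.

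\begin{prop}
An equilibrium satisfies $S\le R\log(1/R)\le\exp(-1)$, with $0\log(1/0)=0$, in each of the following cases.
\begin{enumerate}
\item[(a)] There is screening, and $O_e>0$ for every certificate issued with positive probability.
\item[(b)] There is no screening, and every certificate in the experiment is nonincreasing in $\theta$.
\item[(c)] There is no screening, and $E$ contains every conclusive certificate.
\end{enumerate}
\end{prop}

\begin{proof}
See appendix.
\end{proof}

Chopra (2024) notes that obliging the receiver to accept conclusive evidence is harmless for the two-type results. Case (c) shows that with many types it can restore monopoly power. The certifier retains the high types with conclusive evidence and then raises the fee.

\begin{rem}
Theorems 1 and 2 remain true if conclusive certificates cannot be produced. No certificate then contradicts a pessimistic belief off the path. The upper bounds only rescale and mix the equilibrium experiments. In the constructions, give the merit certificate likelihood $\epsilon$ on $(1-\epsilon,1]$. For small $\epsilon$ these types do not buy, and a posted fee that attracts them earns at most $\epsilon$, so the verifications are unchanged.
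\end{rem}

\section{Literature Review and Discussion}

The closest work is Chopra (2024), from which I take the timing, the identification of signals with likelihoods, acceptance sets and the refinement. That paper finds the best equilibria for each party with two types. To my knowledge, the payoff set with many types and the price cap of Lemma~\ref{cap} have not been studied.

Monopoly certification goes back to Lizzeri (1999), whose certifier can extract the surplus while revealing almost nothing. Ali, Haghpanah, Lin and Siegel (2022) study revenue under adversarial equilibrium selection. DeMarzo, Kremer and Skrzypacz (2019) study minimum standards, Pollrich and Strausz (2023) the role of fee structures, and Celik and Strausz (2026) the screening of partially informed sellers. Here the object that varies is the set of likelihood functions that the receiver honors.

The aim of describing all divisions of surplus follows Bergemann, Brooks and Morris (2015). Equal-revenue demand is central there and in Roesler and Szentes (2017). The constant $\exp(-1)$ is the buyer's optimal payoff in Condorelli and Szentes (2020), and the merit certificate is their construction applied to passing probabilities. The lemon certificate is what allows the sender to exceed that constant. That a price may stay low because raising it worsens the pool of customers is the idea of Stiglitz and Weiss (1981). Lemma~\ref{cap} shows that a certificate can be designed to produce this effect at any fee and against any menu.

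Proposition~\ref{pot} uses a potential in the spirit of Monderer and Shapley (1996). Writing the receiver's objective as a weighted sum of sender payoffs is familiar from evidence games, notably Ben-Porath, Dekel and Lipman (2019). The new step is to follow the maximized potential along a path of fees and so bound a monopolist's revenue from below.

One question remains open. With screening, I have not found the exact three-party payoff set for a given $v$. Theorems 2 and 3 give the two projections in Corollary 1 and the best multiplicative bound that holds for all $v$.

\section{Appendix}

I use two elementary facts. If $g$ is bounded and nonincreasing and $0\le h\le1$, then
\begin{equation}\label{bath}
\int gh\le\int_0^{\int h}g ,
\end{equation}
and, by Fubini's theorem,
\begin{equation}\label{fub}
\int_c^1\int_0^{\min\{1,R/t\}}g(\theta)\,d\theta\,dt=\int g\,(b_R-c)^+ .
\end{equation}

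\subsection{Proof of Proposition 1}

Let $J$ be the finite set of certificates used by $x^1,\dots,x^I$. For $y\in[0,1]^J$ and $t\in[0,1]$, consider the menu whose $i$th item has weights $y_ex^i_e$ and fee $t+(1-t)r^i\in[t,1]$. Let $U_i(\theta;y,t)$ be the sender's net payoff from item $i$, with $U_0=0$. To handle ties, define for $j\in\mathbb N$
\[
F_j(y,t)=\int\frac wj\log\sum_{i=0}^I\exp(jU_i),\qquad
\gamma^j_i=\frac{\exp(jU_i)}{\sum_{l=0}^I\exp(jU_l)},\qquad
G_j(t)=\max_yF_j(y,t).
\]
The function $F_j$ is smooth, with
\[
\frac{\partial F_j}{\partial y_e}=\sum_{i\ge1}x^i_e\int w\,e\,\gamma^j_i,\qquad
-\frac{\partial F_j}{\partial t}=\sum_{i\ge1}(1-r^i)\int w\,\gamma^j_i .
\]
Fix $t\in(0,1]$. Choose a maximizer $y^j$, evaluate $\gamma^j$ there, and let $N_j(t)=\int(1-\gamma_0^j)$.

\medskip
\noindent\emph{Step 1: $\limsup_jN_j(t)\le R/t$.}
At a maximizer, $y^j_e\,\partial F_j/\partial y_e\ge0$ for every $e$. Since $w\le\eta v$,
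\begin{equation}\label{kkt}
\sum_iy^j_ex^i_e\int v\,e\,\gamma^j_i\ge0\qquad\text{for all }e\in J .
\end{equation}
Pass to a subsequence along which $N_j(t)$ tends to its upper limit, $y^j\to y$, and $\gamma^j\to\gamma$ weakly in $L^2$.

Let $D_i=\max_lU_l-U_i$. At $y^j$ we have $\gamma_i^jD_i\le D_i\exp(-jD_i)\le1/j$. Also $D_i(\cdot\,;y^j,t)\to D_i(\cdot\,;y,t)$ uniformly. Hence $\int\gamma_iD_i(\cdot\,;y,t)=0$ for each $i$, so $\gamma$ is a selection for the menu at $(y,t)$. Inequality \eqref{kkt} passes to the limit, so this offer is obedient. Its fees are at least $t$, which gives $t\int(1-\gamma_0)\le R$.

\medskip
\noindent\emph{Step 2: integration over $t$.}
The function $G_j$ is Lipschitz with constant $\sup|w|$. At an interior point $t$ where it is differentiable, $G_j-F_j(y^j,\cdot)$ attains its minimum value $0$. So, by \eqref{bath},
\[
-G_j'(t)=-\frac{\partial F_j}{\partial t}(y^j,t)\le\int w^+(1-\gamma^j_0)\le\int_0^{N_j(t)}w^+ .
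\]
Apply the reverse Fatou lemma to the uniformly bounded functions $-G_j'$. With Step 1 and \eqref{fub}, it gives
\[
\limsup_j\,[G_j(c)-G_j(1)]\le\int w^+(b_R-c)^+ .
\]
The quantity $j^{-1}\log\sum_i\exp(jU_i)$ lies within $j^{-1}\log(I+1)$ of $\max_iU_i$. At $t=1$ this maximum is $0$, so $G_j(1)\to0$. Finally, $G_j(c)\ge F_j((1,\dots,1),c)$, which tends to the left side of the proposition. \qed

\subsection{Useful lemmas}

Throughout this subsection, fix an equilibrium with payoffs $(R,S,W)$.

\begin{lem}\label{slack}
With screening, let $s(\theta)$ be the probability that $\theta$ obtains a certificate with $O_e>0$. Then $|\{s\ge t\}|\le R/t$ for all $t\in(0,1]$.
\end{lem}

\begin{proof}
Form a second menu by deleting from each item the certificates with $O_e=0$ and setting each fee to $t$. Let indifferent types buy. Every type with $s\ge t$ then buys, so revenue $R'$ is at least $t|\{s\ge t\}|$.

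Form a third menu by taking, for each pair of items from the two menus, $1-\epsilon$ times the first plus $\epsilon$ times the second, in both weights and fee. Item $0$ is included on each side. The product of the two selections is a selection for this menu. Its revenue and its gains $O_e$ are the corresponding convex combinations.

Certificates with zero gain keep zero gain. The finitely many others keep a positive gain for small $\epsilon$. The third offer is thus obedient, so $(1-\epsilon)R+\epsilon R'\le R$.
\end{proof}

\begin{lem}\label{u}
Let $c\in[0,1]$. Put $d=0$ without screening and $d=(1-c)\rho$ with screening. There is a function $u$ such that
\[
a-c-d\le u\le(1-c)a\qquad\text{and}\qquad\int wu\le\int w^+(b_R-c)^+\quad\text{for all admissible }w .
\]
\end{lem}

\begin{proof}
With screening, let $u=\max_i(q^i-c-(1-c)\rho^i)^+$. The integral bound is Proposition~\ref{pot} with $r^i=\rho^i$. We have $u\ge q^i-c-(1-c)\rho^i$ for every $i\ge0$, and averaging over $\gamma$ gives the lower bound. For the upper bound,
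\[
q^i-c-(1-c)\rho^i\le(1-c)(q^i-\rho^i)\le(1-c)(a-\rho)\le(1-c)a .
\]

Without screening, write $(q,P)$ for the single item, so that $a=\gamma_1q$, and let $u=\gamma_1(q-c)^+$. The pointwise bounds follow from $q-c\le(q-c)^+\le(1-c)q$. If $c\ge P$, then $u=(q-c)^+$, and Proposition~\ref{pot} applies with $r^1=0$.

If $c<P$, then $u=(q-P)^++(P-c)\gamma_1$ and $\int\gamma_1=R/P$. Proposition~\ref{pot} at $P$, together with \eqref{bath}, gives
\[
\int wu\le\int w^+(b_R-P)^++(P-c)\int_0^{R/P}w^+\le\int w^+(b_R-c)^+ .
\]
The last step holds because $b_R\ge P$ exactly on $[0,R/P]$.
\end{proof}

\begin{lem}\label{low}
In either regime there is $m\in[0,\mu]$ with $W=W_R(m)$ and $T\ge\lT_R(m)$. Moreover, either $T\le\uT_R(m)$ or $0<R<m$.
\end{lem}

\begin{proof}
I first show that for every $\tau\ge0$,
\begin{equation}\label{L}
W-\tau T\le\int(v-\tau)^+\,b_R .
\end{equation}
Without screening, this is Lemma~\ref{u} with $c=0$, which forces $u=a$, and with $w=v-\tau$. With screening, $W=\int vs$ and $T\ge\int s$. Hence
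\[
W-\tau T\le\int(v-\tau)^+s=\int_0^1\int_{\{s\ge t\}}(v-\tau)^+\,d\theta\,dt ,
\]
and \eqref{L} follows from Lemma~\ref{slack}, \eqref{bath} and \eqref{fub}.

Taking $\tau=0$ gives $0\le W\le W_R(\mu)$. If $R=0$, then $W=0$ and we take $m=0$. Otherwise $W_R$ is continuous and strictly increasing, and we take the $m$ with $W_R(m)=W$.

For $0<n<m$ put $\tau=v(n)>0$. The right side of \eqref{L} is then $W_R(n)-\tau\lT_R(n)$. Since $W\ge W_R(n)$, we get $T\ge\lT_R(n)$. Letting $n\uparrow m$ gives $T\ge\lT_R(m)$, which is trivial if $m=0$.

Finally, if $m\le R$, then $V(m)=W\le V(T)$ by \eqref{feas}. So $T\le M(m)=\uT_R(m)$.
\end{proof}

\begin{lem}\label{up}
Let $0<R<n<\mu$. There is $\alpha>0$ such that
\[
W+\alpha T\le W_R(n)+\alpha\uT_R(n)+\Delta,
\]
where $\Delta=0$ without screening and $\Delta=V(R)$ with screening.
\end{lem}

\begin{proof}
Put $c=R/n$, $\tau=v(n)>0$ and $\xi=-v(M(n))>0$. Define
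\[
\alpha=\frac{c\tau\xi}{\tau+(1-c)\xi},\qquad \eta=1+\frac\alpha\tau,\qquad w=\min\{v+\alpha,\ \eta v\},\qquad \psi=v+\alpha-(1-c)w .
\]
The function $w$ is admissible and has the sign of $v$. It equals $v+\alpha$ on $[0,n]$ and $\eta v$ on $[n,1]$. The choice of $\alpha$ gives $1-(1-c)\eta=\alpha/\xi$. Therefore
\[
\psi=c(v+\alpha)\ \text{ on }[0,n],\qquad \psi=\alpha(1+v/\xi)\ \text{ on }[n,1].
\]
In particular, $\psi\ge0$ up to $M(n)$ and $\psi\le0$ beyond it.

Take $u$ and $d$ from Lemma~\ref{u}. For a high type, $0\le w\le v+\alpha$ and $u\ge a-c-d$, so
\[
(v+\alpha)a-wu\le(v+\alpha-w)a+wc+wd\le\psi+wd .
\]
For a low type, $w<0$ and $u\le(1-c)a$, so
\[
(v+\alpha)a-wu\le a\psi\le\psi^+ .
\]
Integrate, and add the bound on $\int wu$. Since $b_R\ge c$ exactly on $[0,n]$,
\[
W+\alpha T\le\int_0^{M(n)}\psi+\int_0^n(v+\alpha)(b_R-c)+\int w^+d .
\]
Because $\int_n^{M(n)}v=0$, the first term equals $c\int_0^n(v+\alpha)+\alpha(M(n)-n)$. The first two terms thus sum to $W_R(n)+\alpha\uT_R(n)$.

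The third term vanishes without screening. With screening, \eqref{bath} bounds it by $(1-c)(V(R)+\alpha R)$. This is at most $V(R)$, since $(1-c)\alpha\le c\tau$ and $\tau R\le V(R)$.
\end{proof}

\subsection{Proof of Theorem 1}

\emph{Necessity.} Take $m$ from Lemma~\ref{low}. It remains to show that $T\le\uT_R(m)$ when $0<R<m$. For each $n\in(R,m)$ we have $W\ge W_R(n)$, so Lemma~\ref{up} gives $T\le\uT_R(n)$. Let $n\uparrow m$.

\medskip
\noindent\emph{Reduction.} As $m'$ rises from $m$ to $\mu$, the number $z=M(m')-m'$ falls continuously from $M(m)-m$ to $0$. So $\mathcal P$ consists of the triples with
\[
R\ge0,\qquad W=W_R(m),\qquad S=\lT_R(m)+z-R\ge0,\qquad 0\le m\le m'\le\mu .
\]
Those with $R>0$, $S>0$ and $0<m\le m'<\mu$ are dense. To see this, suppose first that $R>0$. For $\kappa\in(0,1)$,
\[
\lT_{\kappa R}(m)+z>\kappa\,(\lT_R(m)+z)\ge\kappa R ,
\]
where the first inequality is strict because $m>0$ or $z>0$. So lowering $R$ slightly makes $S>0$, and we can then perturb $m$ and $m'$. If $R=0$, perturb $m$ and $m'$ first, which makes $S=z>0$, and then raise $R$ slightly. Fix a triple in this dense set.

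\medskip
\noindent\emph{Construction.} Let $p=R/(m+z)$. Then $0<p<1$, since $0<R<R+S\le m+z$. Take the lemon certificate $\lambda$ with parameters $(m',p,\epsilon)$. Put $R_\epsilon=p(m+|Z|)$ and $E=\{b_{R_\epsilon}\one_{[0,m]},\lambda\}$.

The two certificates have disjoint supports. The certifier offers the experiment with weight $1$ on each, at the fee $p$. Since $b_{R_\epsilon}(m)\ge p$ and $\lambda\ge p$ on $Z$, we may let all types in $[0,m]\cup Z$ buy. The offer is obedient and earns $R_\epsilon$.

Consider any obedient offer with one item. Only types in $[0,m]\cup Z$ pay a positive fee, so a fee of at most $p$ earns at most $R_\epsilon$. At a fee $P>p$, almost no type in $Z$ buys, by Lemma~\ref{cap}. The weight on the merit certificate is at most $1$, so revenue is at most $P\,|\{b_{R_\epsilon}\ge P\}|\le R_\epsilon$. Hence the proposed offer is an equilibrium.

As $\epsilon\to0$, both $|Z|$ and $\int\lambda$ tend to $z$. So $R_\epsilon\to R$, the receiver's payoff $W_{R_\epsilon}(m)$ tends to $W$, and trade tends to $\lT_R(m)+z=R+S$. \qed

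\subsection{Proof of Theorem 2}

(i) Fix a triple in the dense set above. If $R>m$, let $p=(R-m)/z$, which is below $1$ because $S=m+z-R>0$. If $R\le m$, let $p=\epsilon$. Take $\lambda$ with parameters $(m',p,\epsilon)$ and $E=\{b_R\one_{[0,m]},\lambda\}$.

Sell the merit certificate to $[0,m]$ at the fee $b_R(m)$, and sell $\lambda$ to $Z$ at the fee $p$, each with weight $1$. This offer is obedient and earns $\min\{R,m\}+p|Z|$.

No obedient offer earns more. Lemma~\ref{cap} bounds the revenue from $Z$ by $p|Z|$. For the types in $[0,m]$, any menu is a mechanism that sells one good, valued at $b_R(\theta)$, with probability at most $1$. No such incentive compatible and individually rational mechanism earns more than the best posted price (Myerson 1981; Riley and Zeckhauser 1983). Here that price earns $\min\{R,m\}$. The remaining types pay nothing. As $\epsilon\to0$, the payoffs tend to $(R,S,W)$.

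\medskip
\noindent(ii) This is Lemma~\ref{low} together with \eqref{feas}.

\medskip
\noindent(iii) Take $m$ from Lemma~\ref{low}. If $T\le\uT_R(m)$, the payoff is in $\mathcal P$ and we are done. Otherwise $0<R<m$, and
\[
V(T)\ge W=W_R(m)>W_R(R)=V(R).
\]
Thus $T<M(R)=\uT_R(R)$. By continuity there is $n\in(R,m)$ with $\uT_R(n)=T$. Then $(R,S,W_R(n))\in\mathcal P$, and Lemma~\ref{up} gives
\[
W\le W_R(n)+V(R)\le2W_R(n)\le2\,\overline W(R,S). \qquad\qed
\]

\subsection{Proof of Corollary 1}

The claim about $(R,S)$ follows from \eqref{feas} and the points of $\mathcal P$ with $m=0$.

For $(R,W)$, Lemma~\ref{low} gives $W\le W_R(\mu)$. If $R\ge\mu$, then \eqref{feas} gives $W\le V(T)\le V(R)=\int_0^Rv\,b_R$.

Conversely, a pair in the stated set has $W=W_R(m)$ for some $m\in[0,\mu]$. If $m\ge R$, then $\uT_R(m)\ge\lT_R(m)\ge R$. If $m<R$, then $\uT_R(m)=M(m)\ge R$, because either $R\le\mu$ or $V(m)=W\le V(R)$. In both cases $S=\uT_R(m)-R$ gives a point of $\mathcal P$, and Theorems 1 and 2(i) apply. \qed

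\subsection{Proof of Theorem 3}

Fix $\beta\in(0,1/2)$ and let $\epsilon>0$ be small. Put
\[
g=1-\beta-\epsilon+\epsilon^4,\qquad D=\frac g2+\epsilon^2,\qquad k=\frac{D}{\epsilon^2(g+\epsilon)},\qquad\mu=\frac{1+\beta}2+\epsilon .
\]
Let $v=1$ on the high types and $v=-k$ on the low types. Since $k\to\infty$ as $\epsilon\to0$, the receiver is pessimistic. Let $E=\{e_1,e_2\}$, where both certificates vanish outside the following four groups.
\[
\begin{array}{c|cccc}
\text{group}&\text{mass}&v&e_1&e_2\\\hline
1&\beta/2&1&1&0\\
2&\epsilon&1&0&\epsilon\\
3&1/2&1&\beta&g\\
4&\epsilon^2&-k&\beta-\epsilon^4&g+\epsilon
\end{array}
\]
Weights $(x,y)\ge0$ on $(e_1,e_2)$ form an experiment exactly when $x\le1$ and $(\beta-\epsilon^4)x+(g+\epsilon)y\le1$. The two coefficients in the last constraint sum to $1$.

\medskip
\noindent\emph{The offer.} Let $P=\epsilon(1-D\epsilon)$ and assign items as follows.
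\[
\begin{array}{c|cc}
\text{group}&(x,y)&\text{fee}\\\hline
2&(0,\,1-D\epsilon)&P\\
4&(0,\,1-\epsilon^3)&P+g(D\epsilon-\epsilon^3)\\
1\text{ and }3&(1,1)&P+gD\epsilon+\beta
\end{array}
\]
Group 3 gets the same positive payoff from all three items. Group 4's payoff exceeds group 3's by $\epsilon y-\epsilon^4x$, which is largest at the last two items. Group 2 gets $0$ from its own item and less from the others. Group 1 gets a positive payoff from its own item only. So this assignment is a selection. Moreover,
\[
O_{e_1}=\beta,\qquad O_{e_2}=\epsilon^2(1-D\epsilon)+\frac g2-D(1-\epsilon^3)=0 .
\]
The offer is obedient and $W=\beta$.

\medskip
\noindent\emph{Optimality.} Take any obedient offer. Let $(x_i,y_i,\rho_i)$ be the average weights and fee of group $i$, and put $s=x_3-x_4$ and $t=y_3-y_4$. Participation and incentive compatibility hold between group averages, so
\begin{align*}
\rho_2&\le\epsilon y_2, & \rho_3&\le\rho_2+\beta x_3+g(y_3-y_2),\\
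\rho_1&\le\rho_3+1-x_3, & (\beta-\epsilon^4)s+(g+\epsilon)t&\le\rho_3-\rho_4\le\beta s+gt .
\end{align*}
The last pair of inequalities gives $t\le\epsilon^3s$. Obedience for $e_2$ reads $\epsilon^2y_2+gy_3/2\ge Dy_4$, that is, $y_3-y_2\le Dt/\epsilon^2$.

Let $N=(1+\beta)/2+\epsilon^2$ and $C=Ng-(N+\epsilon)\epsilon>0$. Substituting the upper bounds on the fees shows that revenue is at most
\[
\frac\beta2+\Big[\big(N-\tfrac12\big)\beta x_3+(N+\epsilon)\epsilon\,y_3\Big]+\Big[C(y_3-y_2)-\epsilon^2(g+\epsilon)t-\epsilon^2(\beta-\epsilon^4)s\Big].
\]
Feasibility gives $x_3\le1$ and $y_3\le2-x_3$. For small $\epsilon$, the first bracket is therefore largest at $x_3=y_3=1$.

In the second bracket, apply in turn $y_3-y_2\le Dt/\epsilon^2$, then $t\le\epsilon^3s$, then $s\le1$. The coefficients met at these three steps are
\[
C,\qquad \frac{CD}{\epsilon^2}-\epsilon^2(g+\epsilon),\qquad CD\epsilon-\epsilon^5(g+\epsilon)-\epsilon^2(\beta-\epsilon^4).
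\]
All are positive for small $\epsilon$, since $C$ and $D$ have positive limits. Every inequality used to bound revenue is an equality at the proposed offer. It is therefore an equilibrium.

\medskip
\noindent\emph{The ratio.} As $\epsilon\to0$, we have $R\to\beta(1+\beta)/2$. Both $T$ and $K=\mu(1+1/k)$ tend to $(1+\beta)/2$. Let $m$ attain $\overline W(R,S)$ in \eqref{P}. Then $\overline W(R,S)=\lT_R(m)\le m$, and
\[
\int_0^m(1-R/\theta)^+\,d\theta=m-\lT_R(m)\le M(m)-T\le K-T\to0 .
\]
Hence $\limsup\overline W(R,S)\le\limsup m\le\beta(1+\beta)/2$. Since $W=\beta$, the theorem follows by taking $\beta$ small and then $\epsilon$ small. \qed

\subsection{Proof of Proposition 2}

In case (a), $s=a$ in Lemma~\ref{slack}. So
\[
T\le\int_0^1\min\{1,R/t\}\,dt=R+R\log(1/R).
\]

In cases (b) and (c), let $(q,P)$ be the equilibrium item and fix $t\in(P,1]$. I show that $t\,|\{q\ge t\}|\le R$.

In case (b), offer the same experiment at the fee $t$ and let $\{q\ge t\}$ buy. This set is an initial interval. Either it contains only high types, or it contains all high types and a subset of the former low buyers. The offer is obedient in both events.

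In case (c), add the conclusive certificate $(1-q)\one_{[0,\mu]}$, if it is nonzero, and charge $t$. Let all high types buy, along with the low types in $\{q\ge t\}$. No $O_e$ falls and the added certificate has positive gain, so the offer is obedient.

In both cases, therefore,
\[
S=\int_P^1|\{q\ge t\}|\,dt\le\int_P^1\frac Rt\,dt .
\]
This is $0$ if $R=0$. Otherwise it is at most $R\log(1/R)$, because $P\ge R$. \qed

\end{document}
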